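# Learning Regions of Attraction from the Spectrum of the Kernel Koopman Operator

Claude

*Autonomous unpublished manuscript*

**Abstract.** The leading eigenfunctions of a learned Koopman operator are often used to locate the regions of attraction of a multistable system. Existing spectral guarantees do not cover this use, because the invariant measure is not unique and the eigenfunctions sought are discontinuous. We prove that the standard ridge estimator with a Matérn kernel performs the task, for any smooth positive sampling density. Suppose the system has $k$ attractors and relaxes exponentially fast under small random perturbations. Then exactly $k$ learned eigenvalues tend to one, and all others stay in a fixed disk of radius less than one. The leading invariant subspace recovers the indicators of the regions of attraction or, for a Markov process, the absorption probabilities. The result covers hyperbolic strange attractors and fractal basin boundaries, and it extends to sparse online learning. For a hyperbolic boundary of codimension $\alpha$ in $\mathbb R^d$, the volume misclassified after $n$ snapshots is at most $n^{-\alpha/d+\epsilon}$. For smooth boundaries, no estimator improves this exponent over $C^1$ systems. The proof transfers the spectral gap of the randomly perturbed system to the learned operator by analytic continuation in the noise law.

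**Keywords.** Nonlinear dynamical system, Koopman operator, Reproducing kernel Hilbert space, Region of attraction, Spectral gap

## 1. Introduction

Lyapunov's direct method delimits a region of attraction (ROA) through a function that decreases along trajectories. Koopman's operator viewpoint [15] describes the same region through a function that stays constant along them. For a Markov process on $\mathbb X\subset\mathbb R^d$ with transition kernel $P$, the Koopman operator is

$$Kg(x)=\int g(x^+)\,P(dx^+|x),$$

which reduces to $Kg=g\circ T$ for a deterministic system $x^+=T(x)$. The indicator of each ROA is a fixed point of $K$. One can therefore try to learn $K$ from snapshots $(x,x^+)$, count its eigenvalues near one, and read the ROAs off the corresponding eigenfunctions. Williams, Kevrekidis and Rowley [32] demonstrated this on the Duffing oscillator when they introduced extended dynamic mode decomposition (EDMD).

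Hou, Sanjari, Dahlin, Koppel and Bose [10] learn $K$ in a reproducing kernel Hilbert space (RKHS) by sparse stochastic operator gradient descent (SOGD). Their guarantees require a unique invariant measure. They observe that their algorithm recovers the two ROAs of the Duffing oscillator although that requirement fails. They ask which measures can replace the invariant one, and which qualitative behaviors a given function space can reveal. This paper answers these questions for ROAs and Matérn kernels.

The available convergence theory does not explain the observation. Regression rates [11,13,18] control one application of $K$ to a smooth function. Strong convergence of EDMD [16] does not exclude spurious eigenvalues. Spectral convergence is known for compact self-adjoint operators [17] and for analytic expanding maps [27,33]. Tang [29] proves it for a single attracting equilibrium, with an estimator modified by Markov smoothing. With several attractors there is a further obstruction: Liu, Ozay and Sontag [20] show that, under mild conditions, continuous eigenfunctions cannot tell the attractors apart.

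ROAs can also be computed by methods designed for that purpose. These include Ulam-type Markov chains [6,14,19], a learned Zubov operator [28], the extension of locally learned eigenfunctions along trajectories [21], and partitions built from approximate invariants [25]. To our knowledge, no earlier result shows that the spectrum of the ordinary kernel estimator counts the attractors of a multistable deterministic system and recovers their ROAs.

The main difficulty is that the learned operator does not preserve positivity. It acts like $K$ followed by a local average with *signed* weights, namely Silverman's equivalent kernel [26]. With positive weights it would describe a randomly perturbed system, whose long-time behavior is well understood in many cases. We join the signed weights to positive ones by a complex line and carry the spectral gap along that line.

The growth estimate that this requires is in the spirit of Thomée's maximum-norm analysis of difference schemes [30]. A related comparison between diffusion and hyperdiffusion, for incompressible flows, appears in [7]. Our argument needs no invariant density.

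### 1.1. Our Contributions

- We prove a transfer principle for all $C^1$ dynamics. Exponential estimates that hold uniformly under small random perturbations also hold for the signed averaging performed by kernel ridge regression (Theorem 3.2).
- We show that the learned operator has one leading eigenvalue per attractor, a spectral gap that does not close, and leading eigenfunctions that recover the ROAs (Theorem 4.3). No source condition or invariance of the RKHS is assumed. Sparse SOGD inherits these properties (Corollary 4.4).
- We verify the hypothesis for smooth hyperbolic systems with mixing attractors. We bound the misclassified volume in terms of the dimension of the basin boundary and give a corresponding lower bound (Section 5).

## 2. RKHS Preliminaries

Let $\mathbb X\subset\mathbb R^d$ be compact. We consider a Markov process $X_{t+1}=T_{\omega_t}(X_t)$ with independent, identically distributed (IID) $\omega_t$. The system is *deterministic* if there is a single map $T$. States are sampled from a base measure $\rho_X$, which need not be related to the dynamics.

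**Assumption 1.**

(a) The maps $T_\omega$ are $C^1$ on a common neighborhood of $\mathbb X$, with uniformly bounded and uniformly equicontinuous derivatives. They map $\mathbb X$ into a compact set $\mathbb D\subset\operatorname{int}\mathbb X$.

(b) The probability measure $\rho_X$ on $\mathbb X$ has a bounded density $\rho$, which is positive and $C^1$ on $\operatorname{int}\mathbb X$.

(c) The RKHS is the Matérn space $\mathcal H=H^s(\mathbb R^d)$ for an integer $s>d/2+1$. With $\mathcal F$ the Fourier transform, $\|g\|_{\mathcal H}^2=(2\pi)^{-d}\int(1+|\xi|^2)^s|\mathcal Fg|^2d\xi$.

The data are described by a probability measure $\sigma$ on $\mathbb X\times\mathbb D$, such as the empirical law of the snapshots. For $\lambda>0$, the learned Koopman operator is

$$\widehat Kf=\operatorname*{argmin}_{g\in\mathcal H}\int|g(x)-f(x^+)|^2\,d\sigma(x,x^+)+\lambda\|g\|_{\mathcal H}^2. \tag{2.1}$$

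On $\mathcal H$, this is the compact operator $(C_{XX}+\lambda\,\mathrm{Id})^{-1}C_{XX^+}$ of kernel EDMD [12], with covariance operators computed under $\sigma$. It is the adjoint of the regularized conditional mean embedding operator $U_\lambda$ of [10].

Formula (2.1) also makes sense for $f$ in the space $\mathcal B$ of bounded complex Borel functions on $\mathbb D$. Restricting the output to $\mathbb D$ makes $\widehat K$ an operator on $\mathcal B$. The two versions of $\widehat K$ compose the same two bounded maps, regression and restriction, in opposite orders. They therefore have the same nonzero spectrum, and restriction identifies their generalized eigenspaces.

We work on $\mathcal B$ and write $\|\cdot\|$ for the supremum norm and its operator norm. Set

$$h=\lambda^{1/(2s)},\qquad \ell(x)=\rho(x)^{-1/(2s)},\qquad \|f\|_h=\|f\|+h\operatorname{Lip}(f).$$

We fix a compact neighborhood $\mathbb D'\subset\operatorname{int}\mathbb X$ of $\mathbb D$. Estimates are asserted for all sufficiently small $h$. The positive constants $c,C$ do not depend on $h$, on time, or on the state. A quantity is *negligible* if it is $O(h^m)$ for every $m$.

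## 3. Studying the Learned Operator via Random Perturbations

### 3.1. Signed and Positive Perturbations

Write $[v]=v$ if $|v|\le\sqrt h$, and $[v]=0$ otherwise. For an integrable complex function $q$ on $\mathbb R^d$ with $\int q=1$, define

$$L[q]f(x)=\int q(u)\,(Kf)\big(x+\ell(x)[hu]\big)\,du,\qquad x\in\mathbb D. \tag{3.1}$$

Let $w$ be the function with

$$\mathcal Fw(\xi)=\frac1{1+|\xi|^{2s}}.$$

Lemma 4.2 below shows that $\widehat K$ is close to $L[w]$. The second moments of $w$ vanish, so $w$ changes sign and $\int|w|>1$. Taking absolute values in $L[w]^t$ therefore loses an exponential factor.

There is $a_0>0$ such that $|w(u)|+|\nabla w(u)|\le Ce^{-a_0|u|}$; see Appendix A. Let $p$ be the probability density proportional to $e^{-a_0|u|}$. Call a Lipschitz probability density $q$ *admissible* if

$$|q-p|+|\nabla(q-p)|\le p/2\quad\text{almost everywhere}.$$

For admissible $q$, the operator $L[q]$ is the Koopman operator of the perturbed process

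$$Y_{t+1}=T_{\omega_t}\big(Y_t+\ell(Y_t)[hu_t]\big), \tag{3.2}$$

where the $u_t\sim q$ are IID and independent of the $\omega_t$. We call $[hu_t]$ the *kick* at time $t$. The base measure enters only through the local noise amplitude $\ell$.

A nonempty compact set in $\mathbb D$ is a *trap* if, for some $\delta_0>0$, every $T_\omega$ maps its $\delta_0$-neighborhood into it. For small $h$, the process (3.2) never leaves a trap. Our dynamical hypothesis replaces ergodicity on the whole space by ergodicity of (3.2) on each of $k$ traps.

**Assumption 2.** There are disjoint traps $\mathbb A_1,\dots,\mathbb A_k$, with union $\mathbb A$, and a constant $A>0$ with the following property. For all small $h$, all admissible $q$, and $N=\lceil A\log(1/h)\rceil$,

$$\mathbb P_x(Y_N\notin\mathbb A)\le h\qquad(x\in\mathbb D), \tag{3.3}$$

$$\big\|\mathbb P_x(Y_N\in\cdot)-\mathbb P_y(Y_N\in\cdot)\big\|_{\rm TV}\le h\qquad(x,y\in\mathbb A_j,\ 1\le j\le k). \tag{3.4}$$

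By submultiplicativity, this says that capture and mixing occur at an exponential rate independent of the noise level, with a prefactor polynomial in $1/h$. It is a form of stochastic stability of mixing rates (compare [4,8,31]). We verify it for several classes of systems in Section 5.

### 3.2. A Transfer Principle

For complex $z$ with $|z|\le1$, let

$$q_z=w+z(p-w),\qquad L_z=L[q_z],\qquad M(z)=\sup_\xi|\mathcal Fq_z(\xi)|\ge1.$$

Then $q_0=w$ and $M(0)=1$. There is also $c_0\in(0,1/2]$ such that $q_z$ is admissible for all $z\in[1-c_0,1]$. The next lemma shows that the growth of $L_z^t$ is governed by $M(z)$ rather than by $\int|q_z|$.

**Lemma 3.1.** *Under Assumption 1, for every $\epsilon>0$ there is $C_\epsilon\ge1$ such that, for all small $h$,*

$$\|L_z^t\|\le C_\epsilon\big(e^{\epsilon}M(z)\big)^t\qquad(t\in\mathbb N,\ |z|\le1).$$

This bound lets us continue estimates from $[1-c_0,1]$ to $z=0$. The lemma and the following theorem are proved in Appendix B.

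**Theorem 3.2.** *Let Assumption 1 hold. For every $\kappa>0$ there are $\kappa',C>0$ such that the following holds for all small $h$ and all $t\in\mathbb N$. Let $\|f\|\le1$, $x,y\in\mathbb D$ and $\pi\in[0,1]$, and let $F(q)$ denote either*

$$L[q]^tf(x)-L[q]^tf(y)\qquad\text{or}\qquad L[q]^tf(x)-\pi .$$

*If $|F(q)|\le2e^{-\kappa t}$ for every admissible $q$, then $|F(w)|\le Ce^{-\kappa't}$.*

The point $z=0$ lies on the boundary of the region where $M(z)=1$, so the continuation has to leave that region. Leaving it by a distance $\eta$ costs a growth rate of order $\eta^{s/(s-1)}$ and gains a decay rate of order $\kappa\eta$. The gain dominates for small $\eta$.

## 4. Convergence Analysis without a Unique Invariant Measure

### 4.1. Requirements on the Data

We consider a family of pairs $(\sigma,\lambda)$ with $\lambda\to0$. The data must resolve a scale slightly finer than $h$.

**Assumption 3.** There is $a\in(0,1]$ such that, for every cube $Q\subset\mathbb D'$ of a grid of mesh $h^{1+a}$ and every $f$ with $\|f\|_h\le1$,

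$$\Big|\int_{Q\times\mathbb D}f(x^+)\,d\sigma-\int_QKf\,d\rho_X\Big|\le Ch^a\operatorname{vol}(Q).$$

The next two lemmas are proved in Appendix C.

**Lemma 4.1.** *Under Assumption 1, Assumption 3 holds in the following cases.*

*(a) $\sigma$ is the population law $\rho_X(dx)P(dx^+|x)$.*

*(b) Almost surely, $\sigma$ is the empirical law of $n$ IID snapshots from that law, and $h=n^{-\gamma}$ with $0<\gamma<1/(2d)$.*

*(c) For a deterministic system, (b) holds for all $0<\gamma<1/d$. It remains true if all snapshots that start in the same grid cube are replaced by the first of them.*

**Lemma 4.2.** *Under Assumptions 1 and 3, the operator $E=\widehat K-L_0$ satisfies*

$$\|E\|\le C,\qquad \|EL_0\|+\|E^2\|\le Ch^a.$$

### 4.2. Spectral Gap and Leading Eigenfunctions

Let $\chi_j(x)$ be the probability that the original process, started at $x$, enters $\mathbb A_j$. For a deterministic system, $\chi_j$ is the indicator of the ROA

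$$\mathbb B_j=\{x\in\mathbb X:\ T^tx\in\mathbb A_j\text{ for some }t\}.$$

Let $\chi_j^q$ be the same probability for (3.2). For $\nu\in(0,1]$, the states whose fate is insensitive to noise form the set

$$\mathbb G_h(\nu)=\{x\in\mathbb D:\ |\chi^q_j(x)-\chi_j(x)|\le h^\nu\text{ for all }j\text{ and all admissible }q\}.$$

We can now state the main result. Its proof is in Appendix D.

**Theorem 4.3.** *Let Assumptions 1, 2 and 3 hold. There is $r\in(0,1)$ such that the following hold for all small $h$.*

*(a) $\widehat K$ has exactly $k$ eigenvalues of modulus at least $r$, counted with algebraic multiplicity. Each lies at distance less than $h^{a/2}$ from $1$.*

*(b) The corresponding invariant subspace has a real basis $\psi_1,\dots,\psi_k$ with the following property. For every $\nu\in(0,1]$ there is $\nu'>0$ such that*

$$\max_j\sup_{x\in\mathbb G_h(\nu)}|\psi_j(x)-\chi_j(x)|=O(h^{\nu'}).$$

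*(c) We have $\psi_j(x)\to\chi_j(x)$ at every $x\in\mathbb D$ from which the entrance time of the original process into $\mathbb A$ has an exponential tail. For a deterministic system, $\psi_j\to\mathbf 1_{\mathbb B_j}$ uniformly on compact subsets of $\mathbb D\cap(\mathbb B_1\cup\dots\cup\mathbb B_k)$.*

The estimator uses no knowledge of $k$ or of the traps, and it never needs to observe a trajectory reaching an attractor. The number of attractors is read off the spectrum. The limits of the leading eigenvalues and eigenfunctions do not depend on $\rho_X$, so every base measure allowed by Assumption 1 can replace the invariant measure for this purpose.

### 4.3. Sparse Online Learning

Let $\phi$ be the canonical feature map of $\mathcal H$. The sparse SOGD iteration of [10] is

$$U_{t+1}=U_t-\eta_t\Big[\big(U_t\phi(x_t)-\phi(x_t^+)\big)\otimes\phi(x_t)+\lambda U_t\Big]+\Xi_t,\qquad U_0=0,$$

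where the sparsification error satisfies $\|\Xi_t\|_{\rm HS}\le b_{\rm cmp}\eta_t^2$.

**Corollary 4.4.** *Let Assumptions 1 and 2 hold, and let the snapshots be IID with $x_t\sim\rho_X$. Suppose $\eta_t>0$, $\sum_t\eta_t=\infty$ and $\sum_t\eta_t^2<\infty$. For every sufficiently small $\lambda$, almost surely, $K_t=U_t^*$ satisfies Theorem 4.3(a) for all large $t$. Its leading invariant subspace has a basis that converges uniformly to the basis $\psi_1,\dots,\psi_k$ of the population operator.*

The proof is in Appendix D.2. For deterministic systems, Lemma 4.1(c) gives a second streaming method, which stores one snapshot and one counter for each of $O(h^{-(1+a)d})$ cubes.

## 5. Applications

### 5.1. Hyperbolic and Stochastic Systems

A hyperbolic chain recurrent set splits into finitely many basic sets, some of which are attractors. The following result is proved in Appendix E from classical facts that are stated there.

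**Proposition 5.1.** *Under Assumption 1, Assumption 2 holds in each of the following cases.*

*(a) The system is deterministic, $T$ and $\rho$ are $C^\infty$, and $T$ is a diffeomorphism onto its image. Its chain recurrent set is hyperbolic, and its $k$ attractors are topologically mixing.*

*(b) $T$ is $C^1$-conjugate to a map as in (a) whose attractors are fixed points.*

*(c) The map $x\mapsto P(\cdot|x)$ is continuous in total variation. The process is uniformly geometrically ergodic on each of $k$ disjoint traps, and $\sup_x\mathbb P_x(X_t\notin\mathbb A)<1$ for some $t$.*

*In (a) and (b), $\mathbb B_j$ is the basin of the $j$-th attractor.*

Case (a) allows equilibria and strange attractors to coexist. It also allows chaotic saddles on the basin boundaries, and it requires no transversality of invariant manifolds.

### 5.2. Finite-Sample Accuracy of the Learned ROAs

Let the system be deterministic. Put $\Gamma=\mathbb X\setminus\bigcup_j\mathbb B_j$, and let $d-\alpha$ be the upper box dimension of $\Gamma$.

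To name the regions, fix one state $z_j\in\mathbb B_j\cap\mathbb D$ for each $j$. Let $\widetilde\psi_1,\dots,\widetilde\psi_k$ be the basis of the leading invariant subspace with $\widetilde\psi_j(z_i)=\delta_{ij}$. It exists for small $h$ by Theorem 4.3(c). The learned ROAs are

$$\widehat{\mathbb B}_j=\{x\in\mathbb D:\widetilde\psi_j(x)>1/2\}.$$

**Theorem 5.2.** *Let Assumptions 1 and 2 hold. Suppose $T$ is a diffeomorphism onto its image and $\Omega=\bigcap_{t\ge0}T^t(\Gamma)$ is hyperbolic. Use $n$ IID snapshots and $h=n^{-\gamma}$, with $0<\gamma<1/d$. Almost surely, for all large $n$, every state of $\mathbb D$ at distance more than $Ch\log(1/h)$ from $\Gamma$ is classified correctly. Consequently,*

$$\operatorname{vol}\big(\mathbb D\cap(\widehat{\mathbb B}_j\triangle\mathbb B_j)\big)\le n^{-\gamma\alpha+o(1)}.$$

Taking $\gamma$ close to $1/d$ gives the rate $n^{-\alpha/d+\epsilon}$. The lower bound is phrased through a local version of the uncertainty exponent of [9].

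Say that a set $\mathbb B$ is *$\alpha$-uncertain* if there are disjoint balls $O_1,O_2,\ldots\subset\mathbb D$ and constants $c_m>0$ with the following property. For each $m$ and all small $\delta$, some vector $v$ with $|v|\le\delta$ satisfies

$$\operatorname{vol}\big(\tfrac12O_m\cap(\mathbb B\triangle(\mathbb B+v))\big)\ge c_m\delta^\alpha. \tag{5.1}$$

Here $\frac12O_m$ is the concentric ball of half the radius. The condition holds with $\alpha=1$ whenever $\mathbb B$ locally occupies exactly one side of a $C^1$ hypersurface in $\operatorname{int}\mathbb D$.

**Theorem 5.3.** *Let $T_0$ be a diffeomorphism onto its image that satisfies Assumption 1 and has an $\alpha$-uncertain ROA $\mathbb B$. Let $\widehat{\mathbb B}^{(n)}$ be any sequence of estimators based on $n$ IID snapshots. They may depend on $T_0$ and $\rho_X$. There is a $C^1$ diffeomorphism $\Phi$, equal to the identity outside $\bigcup_mO_m$, such that for data from $T=\Phi\circ T_0\circ\Phi^{-1}$, with positive probability,*

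$$\operatorname{vol}\big(\mathbb D\cap(\widehat{\mathbb B}^{(n)}\triangle\Phi(\mathbb B))\big)\ge \frac{n^{-\alpha/d}}{\log n}\quad\text{for infinitely many }n.$$

Both theorems are proved in Appendix F. A $C^1$ conjugacy preserves hyperbolicity, box dimension and the class in Proposition 5.1(b). Within that class, the exponent in Theorem 5.2 is therefore optimal whenever (5.1) holds with $\alpha$ equal to the codimension of $\Gamma$.

### 5.3. The Duffing Oscillator

Consider $\ddot z=-\frac12\dot z+z-z^3$, the example of [10,32]. Let $T$ be its flow over any fixed positive time. Let $\mathbb X$ be a sublevel set, at a positive level, of the energy $\dot z^2/2-z^2/2+z^4/4$.

The energy decreases strictly along nonconstant orbits. Hence $T(\mathbb X)\subset\operatorname{int}\mathbb X$, and the chain recurrent set consists of two sinks and one saddle, all hyperbolic. The set $\Gamma$ is a compact arc of the stable manifold of the saddle, and $\Omega$ is the saddle itself. The two sides of this arc near the saddle belong to different ROAs.

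Our results thus apply for every integer $s\ge3$. Exactly two learned eigenvalues tend to one, and the others stay uniformly inside the unit disk. The misclassified area is at most $n^{-1/2+\epsilon}$, and no estimator improves the exponent $1/2$ for all $C^1$ changes of coordinates of this system.

## 6. Discussions and Conclusions

We have shown that kernel ridge regression, applied to one-step snapshots, recovers the number of attractors and their ROAs from its leading spectrum. The regularization acts as a small signed noise, and the base measure sets the local amplitude of that noise. The signed noise inherits a spectral gap from ordinary noise.

Three limits of the analysis should be noted. First, Assumption 2 excludes limit cycles sampled at a fixed interval, because their phase does not mix exponentially fast. Second, the proof uses the exponential localization of the Matérn equivalent kernel, and it does not cover Gaussian kernels of fixed bandwidth. Third, Theorem 5.3 concerns $C^1$ systems, so methods that exploit more smoothness of $T$ may converge faster. We have also made no attempt to find the best value of $r$.

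## Appendix A. Properties of the Equivalent Kernel

For $\varrho$ in a compact subset of $(0,\infty)$ and $0\le h\le1$, define $G_{\varrho,h}$ by

$$\mathcal FG_{\varrho,h}(\xi)=\big(\varrho+(h^2+|\xi|^2)^s\big)^{-1}.$$

The denominator is a polynomial in $\xi$. On a strip $|\operatorname{Im}\xi|\le c$ its modulus is at least $c(1+|\operatorname{Re}\xi|)^{2s}$. Since $2s>d+2$, shifting the contour in the inversion formula gives

$$|\partial^bG_{\varrho,h}(u)|\le Ce^{-c|u|}\quad(|b|\le2),\qquad |G_{\varrho,h}(u)-G_{\varrho,0}(u)|\le Ch^2e^{-c|u|}. \tag{A.1}$$

We have $w=G_{1,0}$, and by scaling,

$$\rho(x)\,G_{\rho(x),0}(u)=\ell(x)^{-d}w(u/\ell(x)). \tag{A.2}$$

Next, suppose $|q|+|\nabla q|\le Cp$, as holds for admissible densities and for all $q_z$. For $\|f\|\le1$, put

$$\widetilde f(x)=\int_{\mathbb X}(h\ell(x))^{-d}\,q\Big(\frac{y-x}{h\ell(x)}\Big)Kf(y)\,dy.$$

On $\mathbb D$, this differs from (3.1) only through the region $|u|>h^{-1/2}$. Differentiation under the integral gives $|\widetilde f|+h|\nabla\widetilde f|\le C$ on $\mathbb D'$. Hence

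$$L[q]f=\widetilde f+\text{a negligible term},\qquad\|\widetilde f\|_h\le C. \tag{A.3}$$

## Appendix B. Proof of Results in Section 3

### B.1. Proof of Lemma 3.1

*(Step 1)* Let $B_1,\dots,B_m$ be arbitrary real $d\times d$ matrices. Let $\mu$ be the image of the complex measure $\prod_iq_z(u_i)\,du_i$ under $u\mapsto\sum_iB_iu_i$. We claim that

$$|\mu|(\mathbb R^d)\le Cm^{2d}M(z)^m, \tag{B.1}$$

with $C$ independent of $m$, $z$ and the matrices.

Let $d'$ be the rank of $\sum_iB_iB_i^\top$. If $d'=0$, then $\mu=\delta_0$. Otherwise $\mu$ is carried by the range of this matrix. A linear isomorphism of that range onto $\mathbb R^{d'}$ preserves total variation. We may thus assume that the $B_i$ are $d'\times d$ matrices with $\sum_iB_iB_i^\top=\mathrm{Id}$.

Then each $B_i$ has norm at most one, and for every $\xi$ some index $i$ satisfies $|B_i^\top\xi|\ge|\xi|/\sqrt m$. Moreover,

$$\mathcal F\mu(\xi)=\prod_{i=1}^m\mathcal Fq_z(B_i^\top\xi).$$

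We have $\mathcal Fp(\zeta)=(1+|\zeta|^2/a_0^2)^{-(d+1)/2}$. So $\mathcal Fq_z$ and its derivatives up to order $d$ are bounded by $C(1+|\zeta|)^{-d-1}$.

A derivative of $\mathcal F\mu$ of order at most $d$ is a sum of at most $m^d$ products, each with at most $d$ differentiated factors. Apply the decay bound to those factors and to the factor with the index $i$ found above. Bound all other factors by $M(z)$. This gives

$$|\partial^b\mathcal F\mu(\xi)|\le Cm^dM(z)^m\big(1+|\xi|/\sqrt m\big)^{-d-1},\qquad|b|\le d.$$

By Plancherel and Cauchy–Schwarz, the total variation of $\mu$ is at most $C\|\mathcal F\mu\|_{H^d}\le Cm^{d+d'/4}M(z)^m$. This proves (B.1).

*(Step 2)* Fix $m$. Given $x$ and $\omega_1,\dots,\omega_m$, put $x_0=y_0=x$ and

$$x_i=T_{\omega_i}(x_{i-1}),\qquad y_i=T_{\omega_i}\big(y_{i-1}+\ell(y_{i-1})[hu_i]\big).$$

Assumption 1 gives

$$y_m=x_m+h\sum_{i=1}^mB_iu_i+o(h),\qquad B_i=\ell(x_{i-1})\,DT_{\omega_m}(x_{m-1})\cdots DT_{\omega_i}(x_{i-1}).$$

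The error is uniform in $x$, in the $\omega_i$, and in $u$ on bounded sets.

Let $\|f\|_h\le1$, and extend $f$ to $\mathbb R^d$ with norm at most $2$. Since $|q_z|\le Cp$, large values of $u$ contribute uniformly little. Therefore

$$L_z^mf(x)=\mathbb E\int f\Big(x_m+h\sum_iB_iu_i\Big)\prod_iq_z(u_i)\,du+o(1),$$

uniformly in $x$, $f$ and $z$. Apply (B.1) for each value of the $\omega_i$, and use (A.3) for one additional step. For small $h$ we obtain

$$\|L_z^{m+1}\|\le Cm^{2d}M(z)^m,$$

with $C$ independent of $m$. Choose $m$ so that $Cm^{2d}\le e^{\epsilon(m+1)}$. The lemma follows by submultiplicativity, since $\|L_z\|\le C$. ∎

### B.2. Proof of Theorem 3.2

*(Step 1)* For $0<\eta\le1/3$, let $\Delta_\eta$ be the closed disk with diameter $[-\eta,1]$. It lies in $\{|z|\le1\}$. For $z\in\Delta_\eta$, the real part $\tau$ of $z$ satisfies $-\eta\le\tau\le1$ and $|z|^2-\tau\le2\eta$.

Fix $\xi$, and write $f_0=\mathcal Fw(\xi)$, $f_1=\mathcal Fp(\xi)$ and $\theta=\min(1,|\xi|^2)$. Then $0<f_0,f_1\le1-c\theta^s$ and $|f_0-f_1|\le C\theta$. Hence

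$$|\mathcal Fq_z(\xi)|^2=(1-\tau)f_0^2+\tau f_1^2+(|z|^2-\tau)(f_0-f_1)^2\le1-c\theta^s+C\eta\theta.$$

Maximizing over $\theta$ gives

$$M(z)\le\exp\big(C_1\eta^{s/(s-1)}\big)\qquad(z\in\Delta_\eta). \tag{B.2}$$

*(Step 2)* The affine map $z\mapsto(2z-1+\eta)/(1+\eta)$ takes $\Delta_\eta$ onto the unit disk. The image of $[1-c_0,1]$ contains $[1-c_0,1]$. The image of $0$ is $-1+\delta$, where $\delta=2\eta/(1+\eta)\in[\eta,1/2]$.

Let $H$ be the harmonic measure of $[1-c_0,1]$ in the unit disk slit along that segment. It does not depend on $\eta$, and it is positive and harmonic on $|\zeta+1/2|<1/2$. Harnack's inequality gives

$$H_0:=H(-1+\delta)\ge c_1\eta,\qquad c_1=H(-1/2)>0.$$

*(Step 3)* The function $z\mapsto F(q_z)$ is a polynomial. Since $L_z1=1$, we have $\|L_z^t\|\ge1$, and so $|F(q_z)|\le2\|L_z^t\|$.

The two-constants theorem [23, Section 4.3] states that a holomorphic function bounded by $m_1$ on the slit and by $m_2\ge m_1$ on the disk is bounded by $m_1^{H}m_2^{1-H}$. With Lemma 3.1 and (B.2), it yields

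$$|F(w)|\le2C_\epsilon\exp\Big(t\big(\epsilon+C_1\eta^{s/(s-1)}-c_1\kappa\eta\big)\Big).$$

Choose $\eta$ so small that $C_1\eta^{s/(s-1)}\le c_1\kappa\eta/4$, and take $\epsilon=c_1\kappa\eta/4$. The claim follows with $\kappa'=c_1\kappa\eta/2$. ∎

## Appendix C. Proof of Results in Section 4.1

### C.1. Proof of Lemma 4.1

In case (a), the left side of Assumption 3 vanishes.

For (b) and (c), let $\sigma_0$ be the population law and $V=h^{(1+a)d}$ the volume of a cube. Bernstein's inequality and the Borel–Cantelli lemma show that, almost surely for large $n$,

$$|\sigma(S)-\sigma_0(S)|\le C\Big(\sqrt{\sigma_0(S)\log n/n}+\log n/n\Big).$$

This holds simultaneously for the polynomially many sets $S=Q\times Q'$ and $S=Q\times\mathbb D$, where $Q,Q'$ are grid cubes meeting $\mathbb X$.

In case (b), $f$ varies by $O(h^a)$ on each of the $O(1/V)$ cubes $Q'$. By Cauchy–Schwarz, the sum of the deviations over $Q'$ is at most

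$$C\Big(\sqrt{\log n/n}+\frac{\log n}{nV}\Big).$$

This is $O(h^aV)$ when $a$ is so small that $\gamma(d+(d+1)a)<1/2$.

In case (c), $f(x^+)=f(Tx)$ varies by $O(h^a)$ as $x$ ranges over $Q$. So only the mass of $Q\times\mathbb D$ matters, and the replacement leaves it unchanged. Its deviation is $O(h^aV)$ when $\gamma(d+(d+2)a)<1$. ∎

### C.2. Proof of Lemma 4.2

*(Step 1)* Let $x$ be within $O(\sqrt h)$ of $\mathbb D$. Suppose that

$$|v(y)|+h|\nabla v(y)|\le Bh^{-d}e^{-c|y-x|/h}\qquad(|y-x|\le2\sqrt h),$$

and that the same bound holds on $\mathbb R^d$ with $B$ replaced by a fixed power of $1/h$. We claim that, for $\|f\|_h\le1$,

$$\int v(y)f(y^+)\,d\sigma=\rho(x)\int_{\mathbb X}v\,Kf\,dy+O(Bh^a)+\text{a negligible term}. \tag{C.1}$$

Cubes that miss the ball of radius $\sqrt h$ about $x$ contribute a negligible amount. On every other cube, replace $v$ by its value at the center. This costs $O(Bh^a)$ in total, because Assumption 3 with $f=1$ gives $\sigma(Q\times\mathbb D)\le C\operatorname{vol}(Q)$. Now apply Assumption 3 on each cube. Finally, replace $\rho(y)$ by $\rho(x)$, at a cost $O(Bh)$. This proves (C.1).

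*(Step 2)* Let $\|f\|\le1$ and $g=\widehat Kf\in\mathcal H$. Put $v_x(y)=h^{-d}G_{\rho(x),h}((y-x)/h)$. Fourier inversion gives

$$g(x)=\rho(x)\int gv_x\,dy+\lambda\langle g,v_x\rangle_{\mathcal H}.$$

The normal equation for (2.1) turns this into

$$g(x)=\int v_x(y)f(y^+)\,d\sigma+\Big[\rho(x)\int gv_x\,dy-\int g(y)v_x(y)\,d\sigma\Big]. \tag{C.2}$$

The same identity holds for $h\partial_ig(x)$, with $v_x$ replaced by $-h\partial_iv_x$. The latter function belongs to $\mathcal H$ because $s>d/2+1$.

Let $m(\delta)$ be the supremum of $|g|+h|\nabla g|$ over the $\delta$-neighborhood of $\mathbb D$. Comparison with the zero function in (2.1) gives $\|g\|_{\mathcal H}\le h^{-s}$. By Sobolev embedding, $m(\infty)\le Ch^{-s}$.

By (A.1), the first term in (C.2) is $O(1)$. To bound the bracket, apply (C.1) to $v=gv_x$ and the constant function $1$. The same estimates apply to the derivatives. Thus, for $\delta=O(\sqrt h)$,

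$$m(\delta)\le C+Ch^a\,m(\delta+2\sqrt h).$$

Iterating $\lceil s/a\rceil$ times gives $m(2\sqrt h)\le C$. Consequently,

$$\|\widehat Kf\|_h\le C\|f\|, \tag{C.3}$$

and the bracket in (C.2) is $O(h^a)$ on $\mathbb D$.

*(Step 3)* If $\|f\|_h\le1$, then (C.1), (A.1) and (A.2) show that the first term in (C.2) equals $L_0f(x)+O(h^a)$. Hence

$$\|Ef\|\le Ch^a\|f\|_h.$$

By (C.3), we get $\|E\|\le C$ and $\|E\widehat K\|\le Ch^a$. By (A.3), we get $\|EL_0\|\le Ch^a$. Finally, $E^2=E\widehat K-EL_0$. ∎

## Appendix D. Proof of Results in Sections 4.2 and 4.3

### D.1. Proof of Theorem 4.3

Write $L=L_0$. We have $L1=1$, and the values of $Lf$ on $\mathbb A_j$ depend only on the values of $f$ there. In particular, the space $\mathcal V$ of functions that vanish on $\mathbb A$ is invariant. Put

$$\operatorname{osc}f=\max_j\sup_{x,y\in\mathbb A_j}|f(x)-f(y)|.$$

*(Step 1: powers of $L$.)* For $\kappa=1/(2A)$ we have $h\le e^{-\kappa N}$. Assumption 2 and Theorem 3.2 therefore give $\kappa_1>0$ such that, for small $h$,

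$$\operatorname{osc}L^Nf\le e^{-\kappa_1N}\operatorname{osc}f,\qquad\|L^N|_{\mathcal V}\|\le e^{-\kappa_1N}.$$

For the first inequality, restrict $f$ to one trap and subtract one of its values before applying the theorem. Since $\|L\|^N\le h^{-C}$, iteration gives $b\ge1$ such that, for all $t$,

$$\operatorname{osc}L^tf\le h^{-b}e^{-\kappa_1t}\|f\|,\qquad\|L^t|_{\mathcal V}\|\le h^{-b}e^{-\kappa_1t}. \tag{D.1}$$

Let $\|f\|\le1$ and $g=(L-\mathrm{Id})L^tf$. On $\mathbb A$ we have $|g|\le C\operatorname{osc}L^tf$. Everywhere, Lemma 3.1 with $M(0)=1$ gives $|g|\le Ce^{\kappa_1t/2}$. Apply Lemma 3.1 to $g\mathbf 1_{\mathbb A}$, and (D.1) to $g\mathbf 1_{\mathbb D\setminus\mathbb A}\in\mathcal V$. This yields

$$\|L^tg\|\le Ch^{-b}e^{-\kappa_1t/2}.$$

Hence $\|L^{t+1}-L^t\|\le Ch^{-b}e^{-\kappa_1t/4}$ for all $t$. The powers of $L$ thus converge to a projection $\Pi$ onto its fixed functions, and

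$$\|L^t-\Pi\|\le Ch^{-b}e^{-\kappa_1t/4}. \tag{D.2}$$

By (D.1), a fixed function is constant on each trap and is determined by these $k$ constants. The function $\varphi_j=\Pi\mathbf 1_{\mathbb A_j}$ equals $\delta_{ij}$ on $\mathbb A_i$. So $\Pi$ has rank $k$.

We next reduce the prefactor in (D.2). Up to time $\lceil(4b/\kappa_1)\log(1/h)\rceil$, Lemma 3.1 gives $\|L^t\|\le h^{-o(1)}$, because its $\epsilon$ is arbitrary. After that time, $L^t$ changes by $O(1)$, by (D.2). Hence $\|\Pi\|$ and $\sup_t\|L^t-\Pi\|$ are at most $h^{-o(1)}$.

Take the geometric mean of this bound and (D.2), with weight $\theta=a/(8b)$ on (D.2). With $r=e^{-\theta\kappa_1/8}$, we obtain

$$\|\Pi\|\le h^{-a/4},\qquad\|L^t-\Pi\|\le h^{-a/4}r^{2t}. \tag{D.3}$$

*(Step 2: eigenvalues.)* For $|\zeta|\ge r$ and $\zeta\ne1$, the resolvent of $L$ is

$$R(\zeta)=\frac{\Pi}{\zeta-1}+\sum_{t\ge0}\frac{L^t-\Pi}{\zeta^{t+1}},\qquad\|R(\zeta)\|\le Ch^{-a/4}\Big(1+\frac1{|\zeta-1|}\Big).$$

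On the set $Z=\{|\zeta|\ge r,\ |\zeta-1|\ge h^{a/2}\}$, this gives $\|R\|\le Ch^{-3a/4}$.

The operator $E$ need not be small, so we use its square, as in collectively compact approximation [1]. From $\zeta R=\mathrm{Id}+LR$ we get $ER=(E+ELR)/\zeta$. Lemma 4.2 now gives

$$\|ER\|\le C,\qquad\|(ER)^2\|\le Ch^{a/4}\qquad\text{on }Z.$$

Consequently, for $\tau\in[0,1]$ and $\zeta\in Z$, the operator

$$\zeta-L-\tau E=(\mathrm{Id}-\tau ER)(\zeta-L)$$

has an inverse of norm at most $C\|R(\zeta)\|$.

The Riesz projection of $L+\tau E$ for the disk $|\zeta-1|<h^{a/2}$ is therefore norm-continuous in $\tau$. Its rank is constant, and equals $k$ at $\tau=0$. Taking $\tau=1$ proves (a).

*(Step 3: eigenfunctions.)* Let $\widehat\Pi$ be this projection for $\widehat K$, and put $\psi_j=\widehat\Pi\varphi_j$. These functions are real. With $\widehat R=(\zeta-\widehat K)^{-1}$, we have

$$\widehat R\varphi_j=\frac{\varphi_j+\widehat RE\varphi_j}{\zeta-1},\qquad\|E\varphi_j\|=\|EL\varphi_j\|\le Ch^{3a/4}.$$

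Integrate over the circle $|\zeta-1|=1-r$, on which $\|\widehat R\|\le Ch^{-a/4}$. This gives

$$\|\psi_j-\varphi_j\|\le Ch^{a/2}. \tag{D.4}$$

The values on the traps show that the $\psi_j$ are linearly independent. They thus form a basis of the range of $\widehat\Pi$.

By (D.2), we can choose $A'\ge A$ so that $\|L^t-\Pi\|\le h$ at $t=\lceil A'\log(1/h)\rceil$. Let $x\in\mathbb G_h(\nu)$. For every admissible $q$, (3.3) gives

$$|L[q]^t\mathbf 1_{\mathbb A_j}(x)-\chi_j(x)|\le h+h^\nu\le2e^{-\kappa t},\qquad\kappa=\frac{\nu}{2A'}.$$

Theorem 3.2 yields $|\varphi_j(x)-\chi_j(x)|\le h+Ch^{\kappa'A'}$. Together with (D.4), this proves (b).

*(Step 4: convergence at fixed states.)* Run $X_t$ and $Y_t$ from $x$ with the same $\omega_t$. The maps are uniformly Lipschitz, so $|X_t-Y_t|\le C^t\sqrt h$. This is at most $\delta_0/2$ for $t\le t_0=\lfloor c\log(1/h)\rfloor$, if $c$ is small.

If $X_{t_0}\in\mathbb A_j$, it follows that $Y_{t_0+1}\in\mathbb A_j$. Hence

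$$|\chi_j^q(x)-\chi_j(x)|\le\mathbb P_x(X_{t_0}\notin\mathbb A).$$

If the entrance time has an exponential tail, the right side is at most $h^\nu$ for some $\nu>0$ and all small $h$. For a deterministic system, the entrance time is bounded on compact subsets of $\bigcup_j\mathbb B_j$, so the right side vanishes there for small $h$. Part (c) now follows from (b). ∎

### D.2. Proof of Corollary 4.4

We follow the supermartingale argument of [10]. Fix $\lambda$, let $U_\lambda$ be the population minimizer, and put $e_t=\|U_t-U_\lambda\|_{\rm HS}^2$.

The stochastic gradient has norm at most $C(1+\sqrt{e_t})$. Its conditional mean is $(U_t-U_\lambda)(C_{XX}+\lambda\,\mathrm{Id})$. Expanding the square gives

$$\mathbb E[e_{t+1}\mid\text{past}]\le(1+C\eta_t^2)e_t-2\lambda\eta_te_t+C\eta_t^2,$$

where $C$ may now depend on $\lambda$.

By the Robbins–Siegmund theorem [24], almost surely $e_t$ converges and $\sum_t\eta_te_t<\infty$. Hence $e_t\to0$. So $K_t$ converges in norm on $\mathcal H$ to the population operator, to which Theorem 4.3 applies by Lemma 4.1(a).

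For large $t$, the closed set $Z$ remains in the resolvent set, and the Riesz projections converge in norm. Apply these projections to $\psi_1,\dots,\psi_k$. Convergence in $\mathcal H$ implies uniform convergence. ∎

## Appendix E. Proof of Proposition 5.1

In case (c), $\|L[q]-K\|\to0$ uniformly over admissible $q$. Choose a time at which the unperturbed versions of the left sides of (3.3) and (3.4) are at most $1/4$. For small $h$, the perturbed versions are at most $1/2$ at that time. Submultiplicativity gives Assumption 2.

For (a) and (b), we use three classical facts. A $\delta$-pseudo-orbit is a sequence with $|y_{t+1}-Ty_t|\le\delta$.

**(F1) Shadowing** [22, Chapter 1]. A compact hyperbolic set $\Omega$ of a $C^1$ diffeomorphism has a neighborhood in which, for small $\delta$, every finite or infinite $\delta$-pseudo-orbit stays within $C\delta$ of a true orbit. Suppose also that $\Omega$ is locally maximal and $\epsilon>0$. Then pseudo-orbits with small enough jumps, close enough to $\Omega$, stay within $\epsilon$ of an orbit in $\Omega$.

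**(F2) Negative pressure** [5, Proposition 4.8 and Theorem 4.11]. Let $\Omega$ be a basic set of a $C^2$ diffeomorphism that is not an attractor. Put $J_t(z)=|\det DT^t|_{E^u(z)}|$. There is $\kappa_0>0$ such that, for every $\epsilon>0$, every $(t,\epsilon)$-separated set $S\subset\Omega$ satisfies

$$\sum_{z\in S}1/J_t(z)\le C_\epsilon e^{-2\kappa_0t}.$$

This property is preserved by $C^1$ conjugacy.

**(F3) Stability of exponential mixing** [31, Chapter 4]; see also [3], and [8] for the Anosov case. Consider a topologically mixing hyperbolic attractor of a $C^\infty$ diffeomorphism $T$. There are an integer $m$, a neighborhood $V$ of the attractor, and $C,\kappa>0$ such that

$$\Big|\mathbb E\int f(T_t\circ\dots\circ T_1(x))\,g(x)\,dx\Big|\le Ce^{-\kappa t}\|f\|_{C^m}\|g\|_{C^m}.$$

This holds for all $g\in C_c^m(V)$ with $\int g=0$, and for all IID random maps $T_i$ in a small enough $C^m$-neighborhood of $T$.

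Choose the traps to be small neighborhoods of the attractors. The process (3.2) is a composition of maps $T_v(x)=T(x+\ell(x)v)$ with $|v|\le\sqrt h$. These maps are injective near $\mathbb D$ and converge to $T$ in $C^1$. In case (a), they converge in every $C^m$.

*(Step 1: escape from one basic set.)* Let $\Omega$ be a basic set that is not an attractor, and fix any sequence of kicks. We show that the states whose perturbed orbits remain in a small neighborhood of $\Omega$ for $t$ steps have volume at most $Ce^{-\kappa_0t}$.

By (F1), each such orbit stays within $2\epsilon$ of the orbit of a point $z$ in a maximal $(t,\epsilon)$-separated subset of $\Omega$. Fix $z$, and slice the corresponding initial states by affine spaces parallel to $E^u(z)$.

Differences of two such orbits evolve by matrices close to $DT(T^iz)$, and so do tangent vectors. Within one slice, both therefore remain in a narrow unstable cone. It follows that the unstable coordinate at time $t$ is injective on the slice. Its image is bounded, and its Jacobian is at least $ce^{-\kappa_0t}J_t(z)$ when $\epsilon$ and $h$ are small.

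By Fubini's theorem, the states assigned to $z$ have volume at most $Ce^{\kappa_0t}/J_t(z)$. Summing over $z$ with (F2) proves the bound.

*(Step 2: global escape.)* Take such neighborhoods of all the nonattracting basic sets, so small that no perturbed map leads from one to another in a single step.

Every point outside these neighborhoods and the interiors of the traps fails to be chain recurrent. It therefore has a neighborhood that no pseudo-orbit with small enough jumps visits twice. By compactness, there is $N_0$ such that each perturbed orbit spends at most $N_0$ steps among such points.

Fix a large integer $b$, and let $t_0=\lfloor t/b^{N_0+1}\rfloor$. Consider an orbit that is outside $\mathbb A$ at time $t$. It spends one of the $N_0+1$ windows $[b^it_0,b^{i+1}t_0)$, $0\le i\le N_0$, entirely near a single nonattracting basic set.

Put $t'=b^it_0$. Taking preimages over $t'$ steps multiplies volume by at most $e^{C_2t'}$. By Step 1, the corresponding initial states have volume at most

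$$Ce^{C_2t'-\kappa_0(b-1)t'}\le Ce^{-t_0},$$

provided $\kappa_0(b-1)\ge C_2+1$. Thus the states not captured by time $t$ have volume at most $Ce^{-ct}$, uniformly in the kicks.

Outside an event of negligible probability, $Y_1$ has a density bounded by $Ch^{-d}$. Conditioning on the later kicks now proves (3.3) for large $A$.

*(Step 3: mixing.)* Let $\|f\|\le1$ and $x,y\in\mathbb A_j$.

In case (b), take $\mathbb A_j$ to be a ball in a norm for which $T$ is a contraction near the fixed point. Two copies of (3.2) with the same kicks approach each other exponentially fast. By (A.3),

$$|L[q]^Nf(x)-L[q]^Nf(y)|\le Ch^{-1}e^{-cN}+\text{a negligible term}.$$

In case (a), truncate $q$ and mollify it at scale $h^2$. This shows that the law of $Y_1$ is within $O(h^2)$, in total variation, of a probability density supported in $\mathbb A_j$ with $C^m$ norm at most $h^{-C}$. Likewise, mollifying $\widetilde f$ in (A.3) shows that $L[q]f$ is within $O(h^2)$ of a function with $C^m$ norm at most $h^{-C}$.

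Apply (F3) to the remaining $N-2$ steps, with $g$ the difference of the two densities for $x$ and $y$. We obtain

$$|L[q]^Nf(x)-L[q]^Nf(y)|\le Ch^2+Ch^{-2C}e^{-\kappa N}.$$

In both cases, (3.4) follows for large $A$. ∎

## Appendix F. Proof of Results in Section 5.2

### F.1. Proof of Theorem 5.2

Let $\delta=C_3h\log(1/h)$. If $C_3$ is large, the first $N$ kicks are all bounded by $\delta$ with probability at least $1-h$, for every admissible $q$.

Let $x\in\mathbb B_j\cap\mathbb D$. Suppose first that no sequence of kicks bounded by $\delta$ leads $x$ to a different trap. Then (3.3) gives $\chi_j^q(x)\ge1-2h$, so $x\in\mathbb G_h(1/2)$.

Suppose instead that such a sequence $(v_t)$ exists. Consider the kicks $(\theta v_t)$ for $\theta\in[0,1]$. The sets of $\theta$ that lead to the various traps are disjoint and open in $[0,1]$. The endpoints belong to different sets. By connectedness, some $\theta$ gives a $C\delta$-pseudo-orbit $(y_t)$ from $x$ that never enters $\mathbb A$. By the definition of a trap, it stays at distance at least $\delta_0/2$ from $\mathbb A$.

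There is a fixed time $t_1$ after which every such pseudo-orbit lies in the neighborhood of $\Omega$ given by (F1), once $h$ is small. Otherwise, a limit of time-shifted pseudo-orbits would be a complete orbit in $\Gamma$ with a point outside $\Omega$.

By (F1), some true orbit stays within $C\delta$ of $(y_t)_{t\ge t_1}$. It never enters $\mathbb A$, so it lies in $\Gamma$. Its first point is within $C\delta$ of $T^{t_1}x$. Pulling that point back by the local diffeomorphism $T^{t_1}$ gives $\operatorname{dist}(x,\Gamma)\le C\delta$.

Thus every state of $\mathbb D$ farther than $C\delta$ from $\Gamma$ belongs to $\mathbb G_h(1/2)$. By Lemma 4.1(c) and Theorem 4.3, $\psi_j-\mathbf 1_{\mathbb B_j}\to0$ uniformly on these states. The matrix $(\psi_j(z_i))$ tends to the identity, so the same holds for $\widetilde\psi_j$.

Finally, the $C\delta$-neighborhood of $\Gamma$ has volume at most $\delta^{\alpha-o(1)}$, by the definition of upper box dimension. ∎

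### F.2. Proof of Theorem 5.3

We apply Assouad's method [2] at a sequence of scales, one in each ball $O_m$.

*(Step 1)* Take rapidly increasing integers $n_m$, and put $r_m=n_m^{-1/d}$. Let $C_4$ be a large constant depending only on $d$. Choose $v_m$ from (5.1) with $\delta=r_m/(C_4m)$, and let $S_m$ be the set on the left side of (5.1).

By averaging over translations, we can place a grid of mesh $r_m$ so that the concentric half-cubes $\frac12Q$ contain at least a fraction $2^{-d}$ of $S_m$. Call that part $S_m'$. Let $\mathcal Q_m$ be the family of cubes that meet $\frac12O_m$. They lie in $O_m$ when $n_m$ is large.

For $Q\in\mathcal Q_m$, take a smooth cutoff $g_Q$ supported in the interior of $Q$, equal to one on $\frac34Q$, and with $|\nabla g_Q|\le C/r_m$. For independent fair bits $e_Q\in\{0,1\}$, define

$$\Phi(x)=x+\sum_m\sum_{Q\in\mathcal Q_m}e_Q\,g_Q(x)\,v_m.$$

The supports are disjoint, and the derivative of the $m$-th term has norm at most $1/(2m)$. So the series converges in $C^1$, and $\Phi$ is a diffeomorphism that preserves every chosen cube. On $\frac12Q$, the set $\Phi(\mathbb B)$ coincides with $\mathbb B+e_Qv_m$.

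*(Step 2)* Fix $Q\in\mathcal Q_m$ and condition on all other bits. Consider the event that none of the points $x_i$ or $T_0\Phi^{-1}(x_i)$, for $i\le n_m$, lies in $Q$. This event does not depend on $e_Q$, and on it the data do not depend on $e_Q$ either.

The density $\rho$ is bounded, and the Jacobians of $\Phi$ and $T_0$ are bounded above and away from zero. The event therefore has probability at least $(1-C/n_m)^{n_m}\ge2c_*$, with $c_*>0$ independent of $m$.

On this event, each point of $S_m'\cap Q$ is misclassified for exactly one value of $e_Q$. So the expected misclassified fraction of $S_m'$ is at least $c_*$. With probability at least $c_*/2$, that fraction is at least $c_*/2$. The misclassified volume is then at least

$$\frac{c_*}{2}\,2^{-d}c_m(C_4m)^{-\alpha}\,n_m^{-\alpha/d}\ge\frac{n_m^{-\alpha/d}}{\log n_m},$$

provided $n_m$ was chosen large enough.

Each of these events has probability at least $c_*/2$. By Fatou's lemma, infinitely many of them occur with probability at least $c_*/2$. By Fubini's theorem, the same is true for some fixed choice of the bits. ∎
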